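# Conditional Preferential Consistency for Maximal Spanning Trees: A Classification of the Hereditary Classes of Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a partial order on the edges of a graph, a spanning tree is maximal if Kruskal's algorithm returns it on some topological sort. Joseph showed how to list the edges of maximal trees, in order to guide a user who builds one interactively. We ask how many decisions of the user this guidance can survive. For every hereditary class of orders and every $k$, finite or not, we prove that extending $k$ acceptances and rejections of edges to a maximal tree is either polynomial or NP-hard. Eleven explicit families of orders determine which. Unless P = NP, hardness begins at two, three or four decisions, only with unboundedly many, or never. The polynomial cases use the disjoint paths theorem of Robertson and Seymour, and contain its polynomiality statement as a special case.

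## 1 INTRODUCTION

Let $G=(V,E)$ be a connected undirected graph, and let $\succ$ be a strict partial order on $E$, where $e\succ f$ reads "$e$ is better than $f$". Kruskal's algorithm scans a list of the edges. It **discards** an edge whose ends are joined by earlier edges, and **keeps** the others. The **maximal spanning trees** of Joseph [11] are the trees obtained when the list is a topological sort of $\succ$. (His P-acyclic relations reduce to this case by taking the transitive closure of strict preference.)

Joseph lists in polynomial time the edges that belong to a maximal tree. This *global preferential consistency* is meant for a decision support system in which the user makes local choices and the system filters the remaining ones. He notes that such a process need not end in a preferred solution. To guarantee one, the system must solve the following *conditional consistency* problem. Here $\mathcal P$ is a class of orders and $k\in\{1,2,\dots,\infty\}$.

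CC$_k(\mathcal P)$: Given $G$, an order on $E$ that belongs to $\mathcal P$, and disjoint sets $I$ of **accepted** edges and $O$ of **rejected** edges with $|I|+|O|\le k$, decide whether some maximal spanning tree contains $I$ and avoids $O$.

Filtering after $k-1$ decisions amounts to CC$_k$. An algorithm for CC$_\infty$ lets the user decide the edges in any order, and reach any maximal tree, without backtracking.

The published results that we know for these trees concern one decision. Besides [11], they include the recognition of weak and strong edges under interval costs [16]. Essentially the same one-edge test appears in persistent homology, where Luo, Morozov and Scoccola [12] perform it for all edges in log-linear time for two criteria. Perny and Spanjaard [13] study the listing of preferred trees. The maximal trees are also the vertices of a possibly unbounded base polyhedron [7], that is, the bases of an unbounded matroid in the sense of Berggren, Martin and Samper [2]. For general constraint networks, consistency during an interactive session is studied in [3]. The closest precedent for our method is due to Buchheim, Henke and Hommelsheim [4], who relate the steering of a greedy follower in a bilevel spanning tree problem to vertex-disjoint Steiner trees.

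We determine the complexity of CC$_k(\mathcal P)$ for every $k$ and every hereditary class $\mathcal P$. One consequence concerns the bicriteria model of [11]: exact filtering is NP-hard as soon as the user has rejected one edge. Another is that the number of grades on the scales matters. With two criteria of two grades each, any number of decisions can be handled in polynomial time. With two and three grades, any fixed number can, but the unrestricted problem is NP-hard. With three grades each, three decisions are already NP-hard.

After some prerequisites (§ 2), we state the classification (§ 3.1) and apply it to multicriteria preferences (§ 3.2). We then prove the hard cases (§ 4) and the polynomial cases (§ 5), and close with open questions (§ 6).

## 2 PREREQUISITES IN ORDER AND GRAPH THEORY

### 2.1 Orders and sorts

All orders are finite, and all suborders are induced. A class of orders is **hereditary** if it is closed under isomorphism and under taking suborders. An element is **isolated** if it is comparable with no other. The **dual** $\bar Q$ of an order $Q$ reverses all comparisons.

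A **sort** is a list of $E$ in which better edges come before worse ones. A list **realizes** the decisions $(I,O)$ if Kruskal's algorithm keeps $I$ and discards $O$. A set $X\subseteq E$ is **initial** if it contains every edge better than one of its members. Any chain of initial sets consists of prefixes of a single sort. We say that $X$ **spans** $e$ if $X$ contains a path between the ends of $e$.

The fate of the edges following a prefix $X$ depends on $X$ only as a set, and can be computed after contracting $X$. Our algorithms therefore allow loops, parallel edges and disconnected graphs. A maximal forest $T$ is the set of kept edges exactly when every other edge comes after the whole path of $T$ joining its ends. Hence:

**Property 1.** Moving a kept edge earlier, or a discarded edge later, does not change the set of kept edges.

For a maximal antichain $A$, let $U(A)$ be the set of edges better than some member of $A$. Every edge outside $U(A)\cup A$ is worse than some member of $A$. We say that $A$ **borders** $X$ if
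$$U(A)\subseteq X\subseteq U(A)\cup A.$$

**Property 2.** Every bordered set is initial. Every initial set $X$ is bordered by a maximal antichain containing all the maximal elements of $E\setminus X$.

**Proof:** An edge better than a member of $U(A)\cup A$ lies in $U(A)$, which gives the first assertion. For the second, let $A$ consist of the maximal elements of $E\setminus X$ and of those minimal elements of $X$ that are better than none of them. This is an antichain, and $U(A)\subseteq X$. Each member of $X$ is equal to or better than a member of $A$. Each member of $E\setminus X$ is equal to or worse than one. So $A$ is maximal and borders $X$. ❑

### 2.2 Two published results

**Fact A** (Balas and Yu [1], see also [6]; Tsukiyama et al. [15]). For fixed $h$, a graph with no induced matching of $h$ edges has polynomially many maximal independent sets, and they can be listed in polynomial time.

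We apply Fact A to the comparability graph of an order, whose maximal independent sets are the maximal antichains.

**Fact B** (Robertson and Seymour [14]). For fixed $q$, one can decide in polynomial time whether $q$ given pairs of vertices of an undirected graph can be joined by pairwise vertex-disjoint paths.

## 3 CONDITIONAL CONSISTENCY AND HEREDITARY CLASSES

### 3.1 The classification

For $n\ge1$, consider the following orders.

- $M_n$ consists of $n$ comparable pairs, with no other comparison.
- $C_n$ is a chain of $n$ elements.
- $\Lambda_n$ consists of an antichain of $n$ elements and one element better than all of them.
- $D_n$ is $\Lambda_n$ with a further element worse than all the others.
- $L_{n,t}$, for $t\in\{0,1,2\}$, consists of an antichain $B$ of $n$ elements, a pair $o\succ i$ incomparable with all of $B$, and an element $y$ better than all of $B$. Moreover, $y$ is incomparable with both $o$ and $i$ if $t=0$, better than $i$ alone if $t=1$, and better than both if $t=2$.

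A superscript $+$ adds $n$ isolated elements. Letting $n$ vary, we obtain eleven **families**, and we give each a **level**.

**Table 1.** The eleven families ($t=0,1,2$).

| level | families |
|---|---|
| $2$ | $M_n$ |
| $3$ | $C_n^+$, $D_n^+$, $L_{n,t}^+$ |
| $4$ | $\bar L_{n,t}^+$ |
| $\infty$ | $\Lambda_n^+$, $\bar\Lambda_n^+$ |

A class **includes** a family if it contains its members for all $n$, and **omits** the family otherwise. Each member of a family is a suborder of the next. Hence every hereditary class has a constant $h\ge2$ such that none of its orders contains the $h$-th member of an omitted family.

**Theorem 1.** *Let $\mathcal P$ be a hereditary class of orders and let $k\in\{1,2,\dots,\infty\}$. If $\mathcal P$ includes a family of level at most $k$, then* CC$_k(\mathcal P)$ *is NP-hard, even on simple graphs. Otherwise it can be solved in polynomial time.*

Theorem 1 is the conjunction of Theorems 2, 3 and 4 below. Membership of the input order in $\mathcal P$ is a promise, and the degree of the polynomial may depend on $\mathcal P$ and $k$. A realizing sort is always a certificate for a positive answer.

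**Example 1.** Take a triangle with edges $a,o,i$, where $o\succ i$ is the only comparison. The maximal trees are $\{o,i\}$ and $\{o,a\}$, so every edge passes the filter of [11]. If the user accepts $i$ and the system contracts it, then $a$ passes the filter again. Yet $\{a,i\}$ is not maximal. Conditional consistency is therefore not consistency in a contracted graph.

**Example 2.** Level 4 does occur. Let $\mathcal P$ consist of the suborders of the orders $\bar L_{n,0}^+$. They do not contain $M_3$, and none has an element better than two others. So $\mathcal P$ omits all families of level at most 3. Three decisions are polynomial for this class, and four are NP-hard.

*Remark 1.* The polynomial cases contain Fact B. Given a connected graph with distinct terminals $s_1,t_1,\dots,s_q,t_q$, add rejected edges $s_jt_j$ and accepted edges $s_js_{j+1}$. Make every rejected edge better than every accepted one, and leave the original edges isolated. In a realizing sort, the kept edges before the first accepted edge join each $s_j$ to $t_j$ and leave the $s_j$ in distinct components. Conversely, listing disjoint paths first gives a realizing sort. For fixed $q$, these orders have boundedly many non-isolated elements, so the class of their suborders omits every family.

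*Remark 2.* The polynomial cases do not extend to matroids given by an independence oracle, by a standard hiding argument [10]. Let $o\succ i$ be the only comparison, reject $o$ and accept $i$. The greedy algorithm cannot realize this in the uniform matroid of rank $r\ge2$ on $2r$ elements. It can if one $r$-set containing $o$ but not $i$ is declared dependent. A deterministic algorithm must therefore query all $\binom{2r-2}{r-1}$ such sets.

### 3.2 Multicriteria preferences

As in [11, § 4.2], evaluate each edge on $p$ criteria and order the edges by strict Pareto dominance.

**Corollary 1.** *Fix $p\ge2$ criteria with $g_1,\dots,g_p\ge2$ grades, and put $d=\sum_j(g_j-1)$. For the resulting class of orders:*

(a) *if $d=2$, then* CC$_\infty$ *is polynomial;*

(b) *if $d=3$, then* CC$_k$ *is polynomial for every finite $k$, and* CC$_\infty$ *is NP-hard;*

(c) *if $d\ge4$, then* CC$_2$ *is polynomial and* CC$_3$ *is NP-hard.*

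*For two criteria with unbounded integer scales,* CC$_2$ *is NP-hard.*

**Proof:** These classes are hereditary. Edges with the same vector of grades are incomparable and have the same comparisons with other edges. So the elements of $M_n$, or of $C_n$, need distinct vectors, and fixed scales omit $M_n$ and $C_n^+$.

The vector with the top grade on the first criterion and the bottom grade on the others is incomparable with a chain of $d-1$ vectors. By repeating vectors we obtain every $\Lambda_n^+$ when $d\ge3$, and every $D_n^+$ when $d\ge4$. This proves (c) and the hardness in (b).

If $d=2$, no vector is incomparable with both members of a comparable pair, so all families are omitted. If $d=3$, the scales are $(2,3)$ or $(2,2,2)$, up to order. In both cases each vector is incomparable with at most three others, which contain no chain of three. But $D_n^+$ needs such a chain, while $L_{n,t}^+$ and its dual need four distinct vectors incomparable with a fifth. This proves (a) and (b).

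Finally, the vectors $(2j,-2j)$ and $(2j+1,-2j+1)$, for $1\le j\le n$, form $M_n$. ❑

## 4 THE HARD CASES

**Theorem 2.** *If a hereditary class $\mathcal P$ includes a family of level $k$, then* CC$_k(\mathcal P)$ *is NP-hard on simple connected graphs. At level 2, one rejection and one acceptance suffice.*

We reduce from the satisfiability of a CNF formula $\varphi$ with $\mu$ nonempty clauses and variables $\xi_1,\dots,\xi_\nu$. By adding the clauses $\xi_r\vee\neg\xi_r$, we may assume that every literal occurs. Two occurrences are **opposite** if their literals are negations of each other.

The graph $K$ has vertices $c_0,\dots,c_\mu$ and one vertex for each occurrence. An occurrence in clause $j$ is adjacent to $c_{j-1}$ and $c_j$. A **selection** is a path of $K$ from $c_0$ to $c_\mu$. It visits every $c_j$ and one occurrence in each clause. Thus $\varphi$ is satisfiable exactly when some selection contains no two opposite occurrences.

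The graph $H$ extends $K$ with vertices $w_0,\dots,w_\nu$ and with variable gadgets in the style of [5]. For each literal of $\xi_r$, add a path from $w_{r-1}$ to $w_r$ through all the occurrences of that literal. Then subdivide each edge of this path into three edges, the second of which is called a **middle edge**. The resulting path is the **track** of the literal. Levels 3 and 4 rest on the following lemma.

**Lemma 1.** The formula $\varphi$ is satisfiable if and only if $H$ contains a selection $P$ and a path $Q$ from $w_0$ to $w_\nu$ that are vertex-disjoint.

**Proof:** Given a satisfying assignment, let $P$ select true occurrences and let $Q$ follow the tracks of the false literals. Conversely, every edge of $K$ has an end $c_j$, which lies on $P$. So $Q$ uses no edge of $K$, and follows one whole track for each variable. Making these literals false makes every occurrence on $P$ true. ❑

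**Proof (Theorem 2):** Each order built below is a suborder of a member of the family considered, so it belongs to $\mathcal P$. Each graph is simple and connected.

*Level 2.* Add to $K$ vertices $b,u_1,\dots,u_\nu$. For each positive occurrence of $\xi_r$, add a new path of two edges from $c_0$ to $u_r$. For each negative occurrence, add such a path from $u_r$ to $b$. Pair the two new edges of an occurrence with its two edges in $K$, and make each new edge better than its partner. Add $o=c_0c_\mu$ and $i=c_0b$, with $o\succ i$. The order is some $M_n$. Reject $o$ and accept $i$.

Given a selection without opposite occurrences, list the partners of its edges, its edges, $o$ and $i$, and complete the sort. This realizes the decisions. Conversely, in a realizing sort the edges before $o$ contain a path between its ends. Since $c_0$ is a cut vertex, this path is a selection. Its partners come before $i$. Two opposite occurrences would make them span $i$, so there are none.

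*Level 3.* Add to $H$ the edges $y=c_0c_\mu$, $o=w_0w_\nu$ and $i=c_0w_0$. Reject $y$ and $o$, and accept $i$. Let $B$ be the set of middle edges, and make the other edges of $H$ isolated. According to the family, order $B\cup\{y,o,i\}$ in one of these ways:

- as a chain that lists $y,B,o,i$;
- with $y$ best, $i$ worst, and the antichain $B\cup\{o\}$ in between;
- as $L_{|B|,t}$, with the same names for the elements.

In every case $y$ is better than all of $B$, we have $o\succ i$, and the sequence $y,B,o,i$ respects the order.

Given $P$ and $Q$ as in Lemma 1, list $P$, $Q\setminus B$, $y$, $B$, $o$, $i$, and then the rest. Both $y$ and $o$ are discarded. When $i$ is scanned, the component of $c_0$ has only the vertices of $P$, so $i$ is kept.

Conversely, take a realizing sort. Let $P$ and $Q$ be paths of earlier edges spanning $y$ and $o$, respectively. The path $P$ avoids $B$. Deleting $B$ and $y$ leaves $K$ with some trees attached, and some separate trees, so $P$ is a selection. The path $Q$ avoids $i$, so its second edge from $w_0$ is a middle edge. Hence $y$ comes before $o$, and both paths come before $i$. Since $i$ is kept, they are vertex-disjoint. In particular $Q$ avoids $y$ and lies in $H$. Lemma 1 applies.

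*Level 4.* Add to $H$ a vertex $g$, joined by a **spoke** to each subdivision vertex of the tracks. Add also
$$o=w_0w_\nu,\qquad i=w_0g,\qquad o'=c_0c_\mu,\qquad y=c_0g.$$
Let $B$ consist of the spokes and $o'$. Order $B\cup\{y,o,i\}$ as a copy of $\bar L_{|B|,t}$: all of $B$ is better than $y$, we have $o\succ i$, and neither of $o,i$, only $o$, or both are better than $y$. The edges of $H$ are isolated. Reject $o$ and $o'$, and accept $i$ and $y$.

Given $P$ and $Q$ as in Lemma 1, list $P$, $Q$, $o$, $i$, the spokes, $o'$, $y$, and then the rest. The edges $o$ and $o'$ are discarded. The edge $i$ is the first edge at $g$, so it is kept. Before $y$, the component of $c_0$ has only the vertices of $P$, so $y$ is kept.

Conversely, take a realizing sort, and paths $P$ and $Q$ of earlier edges spanning $o'$ and $o$. Since $i$ is kept and follows $o$, the path $Q$ avoids $g$. So its first edge joins $w_0$ to a subdivision vertex. The spoke at that vertex must follow $i$, and hence so does $y$. Just before $y$, the component of $g$ therefore contains $Q$ and all subdivision vertices. It does not contain $c_0$, so it is disjoint from $P$. Thus $P$ is a selection, disjoint from $Q$. As $Q$ avoids $c_0$ and $g$, it lies in $H$. Lemma 1 applies.

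*Level $\infty$, family $\Lambda_n^+$.* We encode a path with forbidden pairs [8]. In $K$, stretch each occurrence vertex into a path with one vertex for each opposite occurrence. Join each two opposite occurrences by an edge between the corresponding vertices. These edges form a matching $B$. Add $o=c_0c_\mu$, better than all of $B$, with no other comparison. Reject $o$ and accept $B$.

In a realizing sort, a selection precedes $o$ and hence $B$. It cannot contain both ends of an edge of $B$. Conversely, list such a selection, then $o$, then $B$, then the rest. Each edge of $B$ has an end touched by no earlier edge, so it is kept.

*Level $\infty$, family $\bar\Lambda_n^+$.* We encode two disjoint connected subgraphs [9]. Take vertices $a,b$ and one vertex for each literal, variable and clause. Join each literal to $a$, to $b$, to its variable, and to the clauses containing it. These edges are isolated. Add rejected edges from $a$ to each clause and from $b$ to each variable. Add the accepted edge $ab$, worse than all the rejected edges.

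Given a satisfying assignment, first connect $a$ to the clauses through true literals, and $b$ to the variables through false literals. Then list the rejected edges, $ab$, and the rest. Conversely, in a realizing sort the kept edges before $ab$ are isolated edges. They connect $a$ to every clause and $b$ to every variable, but not $a$ to $b$. So the component of $a$ contains a literal of every clause and at most one literal of each variable. ❑

## 5 THE POLYNOMIAL CASES

### 5.1 Inserting free edges into a short list

Both of our algorithms use Fact B through the same subproblem.

**Lemma 2.** Fix $q$. Suppose that the edges of a graph consist of a list $f_1,\dots,f_q$ and a set $S$, and that only edges of the list are decided. One can test in polynomial time whether $S$ can be inserted into the list so as to realize the decisions.

**Proof:** Let $R$ be the set of ends of the $f_j$. Given an insertion, let $S_j$ be the part of $S$ before $f_j$. The fate of $f_j$ depends only on which pairs of $R$ are connected by $S_j$.

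Run Kruskal's algorithm on $S$ alone, in its inserted order, to get a forest $T$. Then $T\cap S_j$ has the same components as $S_j$. The paths of $T$ between vertices of $R$ form a subdivision of a forest $F$ whose vertices outside $R$ have degree at least three. So $F$ has at most $4q$ vertices, including all of $R$. Label each edge of $F$ with the least $j$ such that its path lies in $S_j$, or with $q+1$ if there is none. Two vertices of $R$ are connected by $S_j$ exactly when they are connected in $F$ by labels at most $j$.

Conversely, take a labelled forest $F$ with $R\subseteq V(F)\subseteq V$ that has a subdivision in $(V,S)$ fixing its vertices. Insert the paths of label $j\le q$ just before $f_j$, and put the rest of $S$ last. This produces on $R$ exactly the connections described by $F$.

It therefore suffices to enumerate the polynomially many labelled forests on at most $4q$ vertices of $G$, including $R$. We retain those that give the decided edges the required fate, and test each for a subdivision. For the test, replace each vertex of $F$ in $(V,S)$ by one copy per incident edge of $F$, with the same adjacencies. Each edge of $F$ then has its own pair of terminals, and Fact B applies. ❑

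### 5.2 Any number of decisions

**Theorem 3.** *If a hereditary class $\mathcal P$ omits the four families $M_n$, $C_n^+$, $\Lambda_n^+$ and $\bar\Lambda_n^+$, then* CC$_\infty(\mathcal P)$ *can be solved in polynomial time.*

The idea is to cut every sort, at prefixes drawn from a polynomial collection, into pieces that are almost antichains. Let $h$ be as in § 3.1, and put
$$\rho=8h^7,\qquad \kappa=(\rho+2)h.$$
Call an initial set a **checkpoint** if, for some maximal antichain $A$, it differs from $U(A)$ or from $U(A)\cup A$ in at most $\kappa$ elements. The sets $\emptyset$ and $E$ are checkpoints. By Fact A, all checkpoints can be listed in polynomial time. Two lemmas show that there are enough of them.

**Lemma 3.** An order with more than $\rho$ non-isolated elements contains $M_h$, $C_h$, $\Lambda_h$ or $\bar\Lambda_h$.

**Proof:** Suppose it contains none of the last three. The elements worse than a given one contain no chain and no antichain of size $h$, so there are at most $(h-1)^2$ of them. The same holds for the better elements. The comparability graph thus has maximum degree less than $2h^2$, and its balls of radius 3 have at most $8h^6$ vertices. Greedily choose $h$ non-isolated vertices at mutual distance at least 4, and one edge at each. These edges form an induced matching, which is a copy of $M_h$. ❑

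**Lemma 4.** Under the hypotheses of Theorem 3, let $X\subset Y$ be consecutive checkpoints among the prefixes of a sort. Then the suborder on $Y\setminus X$ has at most $\rho h$ non-isolated elements.

**Proof:** We may assume that some prefix $Z$ lies strictly between $X$ and $Y$. Let $A$ border $Z$. Since $Z$ is not a checkpoint, both $A\cap Z$ and $A\setminus Z$ have more than $\kappa$ elements.

An edge outside $A$ is comparable with at least one member of $A$, and all these comparisons have the same direction. Call it **light** if it is comparable with fewer than $h$ members, and **heavy** otherwise. A heavy edge is incomparable with fewer than $h$ members of $A$, since $\Lambda_h^+$ and $\bar\Lambda_h^+$ are excluded.

There are at most $\rho$ light edges. Otherwise, take $\rho+1$ of them together with the members of $A$ comparable with them. Lemma 3 applies to this suborder. At least $h$ further members of $A$ are incomparable with all of it, which gives an excluded order. Consequently the set $W$, consisting of $A$ and the light edges, induces an order with at most $\rho+\rho(h-1)=\rho h$ non-isolated elements.

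Let $Z^-$ be the shortest prefix containing $h$ members of $A$, and $Z^+$ the longest prefix missing $h$ members of $A$. Then $Z^-\subset Z\subset Z^+$. Each of $Z^-$ and $Z^+$ contains at least $h$ members of $A$, so it contains every heavy edge of $U(A)$. Each misses at least $h$ members, so it contains no other heavy edge. Hence $Z^+\setminus Z^-\subseteq W$.

Moreover, $Z^-$ differs from $U(A)$, and $Z^+$ from $U(A)\cup A$, in at most $h+\rho\le\kappa$ elements. Both are checkpoints, so $Y\setminus X\subseteq Z^+\setminus Z^-\subseteq W$. ❑

**Proof (Theorem 3):** Form a digraph on the checkpoints. Draw an arc from $X$ to $Y\supset X$ when:

(i) the suborder on $Y\setminus X$ has at most $\rho h$ non-isolated elements, and

(ii) some sort of $Y\setminus X$ realizes the decisions on these edges in the graph $(V,Y)/X$.

Concatenating sorts along a path from $\emptyset$ to $E$ gives a realizing sort. By Lemma 4, every realizing sort gives such a path. It remains to test (ii) when (i) holds.

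Let $I_0$ and $O_0$ be the accepted and the rejected edges that are isolated in $Y\setminus X$. By Property 1, we may put $I_0$ first and $O_0$ last. So we check that $I_0$ is a forest in $(V,Y)/X$ and that $Y\setminus O_0$ spans every edge of $O_0$. We then contract $I_0$ and delete $O_0$. Finally we try each sort of the non-isolated elements, and apply Lemma 2 to insert the undecided isolated ones. ❑

### 5.3 A fixed number of decisions

**Theorem 4.** *Let $k$ be finite. If a hereditary class $\mathcal P$ omits all families of level at most $k$, then* CC$_k(\mathcal P)$ *can be solved in polynomial time.*

For $k=1$ no hypothesis is needed. An edge $e$ can be kept exactly when the edges better than $e$ do not span it [11]. It can be discarded exactly when the other edges not worse than $e$ span it. Indeed, these are the smallest and the largest sets that can precede $e$ in a sort.

From now on we may assume that exactly $k\ge2$ edges are decided. In particular, $M_h$ is excluded. We first normalize the order of the decided edges.

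**Lemma 5.** If the decisions can be realized, then some realizing sort lists the decided edges as $z_1,\dots,z_k$ with
$$z_j\in O\ \text{ and }\ z_{j+1}\in I\quad\Longrightarrow\quad z_j\succ z_{j+1}.\tag{1}$$

**Proof:** Take a realizing sort with the fewest pairs in which a rejected edge precedes an accepted one. Suppose that (1) fails at $j$. In the segment from $z_j$ to $z_{j+1}$, move $z_{j+1}$ and the edges better than it to the front, keeping their relative order. The result is a sort. The set of edges before $z_{j+1}$ shrinks, the set before $z_j$ grows, and the sets before the other decided edges do not change. So the decisions are still realized, with one such pair fewer. ❑

A **frame** consists of an ordering $z_1,\dots,z_k$ of the decided edges satisfying (1), and of maximal antichains $A_1,\dots,A_k$ with $z_j\in A_j$. By Fact A, the frames can be listed in polynomial time. We call an index $j$ accepted or rejected according to $z_j$.

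Giving each undecided edge $x$ a **slot** $s(x)\in\{0,\dots,k\}$ defines the sets
$$X_j=\{z_1,\dots,z_{j-1}\}\cup\{x: s(x)<j\}.$$
The slots **solve** the frame if, for every $j$, the antichain $A_j$ borders $X_j$, and $X_j$ spans $z_j$ exactly when $j$ is rejected. In that case $X_1\subset X_1\cup\{z_1\}\subseteq X_2\subset\cdots$ is a chain of initial sets, and it yields a realizing sort. Conversely, by Lemma 5 and Property 2, realizable decisions have a solvable frame. So it suffices to test one frame at a time.

Discard the frame if a decided edge violates a bordering condition. For an undecided edge $x$, the bordering conditions say that $l(x)\le s(x)\le r(x)$, where

- $l(x)$ is the last $j$ such that $x$ is worse than a member of $A_j$, or $0$ if there is none;
- $r(x)+1$ is the first $j$ such that $x$ is better than a member of $A_j$, or $k+1$ if there is none.

Discard the frame if some $l(x)>r(x)$. Note that $x\in A_j$ whenever $l(x)<j\le r(x)$.

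From the interval $\{l(x)+1,\dots,r(x)\}$, remove the initial run of accepted indices and the final run of rejected indices. Call what remains the **range** of $x$. It does no harm to leave $x$ out of $X_j$ for accepted $j$, or to put it in $X_j$ for rejected $j$. So we may require $x$ to come after the first run and before the second.

An edge with empty range then has a single possible slot. A nonempty range $\{a,\dots,b\}$ begins with a rejected index and ends with an accepted one, and it allows the slots $a-1,\dots,b$.

The edges with a given nonempty range form a **group**. A group is contained in $A_j$ for every $j$ in its range. Call it **large** if it has at least $kh^2$ edges. The next three lemmas show that the omitted families keep large groups apart from one another and from most other edges.

**Lemma 6.** Let $A$ and $B\neq\emptyset$ be antichains in an order without $M_h$. If every member of $B$ is worse than some member of $A$, then one member of $A$ is better than at least $|B|/h$ members of $B$. The dual statement also holds.

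**Proof:** Take an inclusion-minimal $A'\subseteq A$ with the same property. Each $y\in A'$ has a member of $B$ that is worse than $y$ and than no other member of $A'$. These pairs form $M_{|A'|}$, so $|A'|<h$. ❑

**Lemma 7.** If the three orders $L_{h,t}^+$ are excluded, then two large groups with intersecting ranges have the same first index. If the three orders $\bar L_{h,t}^+$ are excluded, then they have the same last index.

**Proof:** Let $S$ and $S'$ be large groups with intersecting ranges $J$ and $J'$. The interval $J\cap J'$ begins with a rejected index and ends with an accepted one. By (1), it contains indices $j,j+1$ with $z_j\succ z_{j+1}$. The set $S\cup S'$ lies in $A_j\cap A_{j+1}$. So it is an antichain whose members are incomparable with both $z_j$ and $z_{j+1}$.

Suppose that $J$ begins at $a$ and $J'$ at $a'>a$. For $x\in S'$, the indices $l(x)+1,\dots,a'-1$ are accepted, whereas $a$ is rejected. Hence $a\le l(x)<a'$, and $l(x)\in J$. At least $h^2$ members of $S'$ share one value $l$ of $l(x)$. By Lemma 6, some $y\in A_l$ is better than all of a set $B$ of $h$ of them.

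The edge $y$ is not in $S\cup\{z_j,z_{j+1}\}$, because those edges are incomparable with $B$. For the same reason, $y$ is worse than neither $z_j$ nor $z_{j+1}$. It is incomparable with $S$, because $S\subseteq A_l$. Thus $y$, $B$, $z_j$, $z_{j+1}$ and $h$ members of $S$ form some $L_{h,t}^+$.

Now suppose that $J$ ends at $b$ and $J'$ at $b'<b$. For $x\in S'$, the indices $b'+1,\dots,r(x)$ are rejected, whereas $b$ is accepted. Hence $r(x)+1\in J$. The dual argument, with $A_{r(x)+1}$ in place of $A_{l(x)}$, gives some $\bar L_{h,t}^+$. ❑

**Lemma 8.** Suppose that $C_h^+$ and $D_h^+$ are excluded, and let $S$ be a large group with range $\{a,\dots,b\}$. Then fewer than $k^2h^4$ edges have empty range and a slot in $\{a,\dots,b-1\}$.

**Proof:** Let $x$ be such an edge. The indices $l(x)+1,\dots,s(x)$ are accepted, and the indices $s(x)+1,\dots,r(x)$ are rejected. Since $a$ is rejected and $b$ is accepted,
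$$a\le l(x)<r(x)+1\le b.$$
So $x$ is worse than a member of the antichain $A_{l(x)}\supseteq S$, and better than a member of the antichain $A_{r(x)+1}\supseteq S$. By transitivity, $x$ is incomparable with all of $S$.

These edges therefore contain no chain of size $h$, and they split into fewer than $h$ antichains. If there were $k^2h^4$ of them, some antichain of $h^3$ of them would share the same values $l$ and $r$. Applying Lemma 6 and then its dual, we find $y\in A_l$ and $y'\in A_{r+1}$ with $h$ of these edges strictly between them. Neither $y$ nor $y'$ is in $S$, so both are incomparable with $S$. Adding $h$ members of $S$ gives $D_h^+$. ❑

**Proof (Theorem 4):** We test a frame in one of two ways.

*Case 1: at most one rejected index precedes an accepted index.* If there is none, all ranges are empty and we check the only assignment of slots. Otherwise let $a$ be that index, and let $S$ be the set of all edges with nonempty range. Each of these ranges begins at $a$, and its other indices are accepted. So we may give slot $a-1$ to some subset $S_0\subseteq S$, and the last allowed slot to every other edge of $S$.

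Let $Y_j$ be the value of $X_j$ when $S_0=\emptyset$. Then $X_j=Y_j\cup S_0$ for $j\ge a$. Only the conditions at $a$ and at the accepted indices $j>a$ depend on $S_0$, and we check the others directly. For each accepted $j>a$, the ends of $z_j$ must lie in two different components of $(V,Y_j)$.

Suppose these checks succeed. Then the frame is solvable if and only if $Y_a\cup S$ contains a path between the ends of $z_a$ that avoids one of these two components for each accepted $j>a$. Indeed, in a solution, a path in $X_a\subseteq X_j$ cannot meet both components. Conversely, let $S_0$ consist of the edges of $S$ on such a path. Each avoided component is then still a component of $(V,Y_j\cup S_0)$. The test takes at most $2^k$ graph searches.

*Case 2: at least two rejected indices precede an accepted index.* Then $k\ge3$, so Lemma 8 and the first part of Lemma 7 apply. We claim that distinct large groups have disjoint ranges. For $k\ge4$ this follows from the two parts of Lemma 7. For $k=3$ the only accepted index is 3, so all nonempty ranges end there, and the first part suffices.

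The groups that are not large have boundedly many edges in total, and we try all their slots. If $j$ is in the range of no large group, then $X_j$ is determined and we check it directly. If $j$ is in the range $\{a,\dots,b\}$ of a large group $S$, then $X_j\setminus S$ is determined. Hence the large groups can be treated independently.

To treat $S$, contract $X_a\setminus S$. Form the list $z_a,\dots,z_b$, and place in it the undecided edges outside $S$ whose slots lie in $\{a,\dots,b-1\}$. These edges have empty range or belong to groups that are not large. By Lemma 8, the length of the list is bounded in terms of $h$ and $k$. The allowed slots of $S$ correspond to arbitrary insertions into this list, and the later edges are irrelevant. Lemma 2 completes the test. ❑

## 6 CONCLUSION AND PERSPECTIVES

For each hereditary class of edge preferences, Table 1 gives the number of decisions at which exact guidance of the user becomes NP-hard, if it ever does. In particular, unless P = NP, a class on which four decisions can be handled in polynomial time allows any fixed number of them.

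Three questions remain. First, the degree of our polynomial for CC$_k$ grows with $k$. When the first included family has level $\infty$, is the problem fixed-parameter tractable in the number of decisions? Second, we have restricted the order but not the graph. The reduction at level 2 produces series-parallel graphs, but the others need not produce planar ones, so the classification may differ on planar networks. Third, the user may wish to minimize an additional cost over the maximal trees compatible with the decisions. Our subproblem then becomes a weighted one, to which Fact B does not apply.
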